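\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[font=small,labelfont=bf,labelsep=period]{caption}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\G}{\mathcal G}

\title{Two Quadratics:\\[0.25em]
{\Large A Short Proof of the Variance Law for KL-Constrained Improvement}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that may move by $\epsilon$ in Kullback--Leibler (KL) divergence can raise its expected reward by $\sqrt{2\epsilon V}+O(\epsilon)$ and no more, where $V$ is the variance of its action values. This law is the main theorem behind Critical-State RL. Its usual proof finds the optimal exponential tilt and inverts a series for the tilt parameter. We prove it with one application of Taylor's theorem, one application of Cauchy--Schwarz, and the quadratic formula. If the action values lie within $M$ of their mean, the best gain lies between the positive roots of $s^2=2\epsilon(V-Ms)$ and $s^2=2\epsilon(V+Ms)$. The remainder is therefore at most $2M\epsilon$ in magnitude at every budget, whatever the number of actions or their probabilities.
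\end{abstract}

\section{Introduction}

Choosing which model call to train requires a measure of how much each call can improve. Chen et al.~\cite{chen2026} rank calls by the variance $V$ of their action-conditioned mean rewards. The ranking rests on their Theorem~1: on a finite action set, the best gain within KL budget $\epsilon$ is $\sqrt{2\epsilon V}+O(\epsilon)$ as $\epsilon\downarrow0$, and it is zero at every budget when $V=0$.

Prior proofs solved the optimization problem and then approximated its solution~\cite{chen2026,lam2016}. The optimizer depends on a parameter defined by a transcendental equation, so the argument must show that this parameter exists and expand it in $\sqrt\epsilon$. The theorem, however, concerns only the optimal value.

We bound that value directly. Taylor's theorem writes KL divergence exactly as a weighted sum of squares. An upper bound on the weights limits the gain of every feasible policy, and a lower bound on the same weights shows that one explicit policy is feasible. Section~\ref{sec:proof} contains the whole argument and relies on none of the cited work.

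\paragraph{Contributions.}
\begin{itemize}
\item \textbf{One identity for both directions.} Each half of the theorem follows from a single displayed estimate. The proof needs no optimizer, variational formula, moment generating function, or series inversion.
\item \textbf{An explicit remainder at every budget.} The same estimates place the remainder in $[-M\epsilon,2M\epsilon]$. They also cover averages over prefixes and give a budget below which ranking by variance is correct (\S\ref{sec:applications}).
\end{itemize}

\section{Related work}\label{sec:related}

\paragraph{Exponential tilting and variational bounds.}
Lam~\cite[Theorem~3.1]{lam2016} proved the expansion, together with its next coefficient, by inverting a cumulant series. Chen et al.~\cite{chen2026} condensed this argument for finite action sets. Dupuis et al.~\cite{dupuis2016} obtained the upper bound from the variational formula for KL and the implicit function theorem, and Katsoulakis et al.~\cite{katsoulakis2016} sketched a direct expansion of that formula. Talebi and Maillard~\cite{talebi2018} and Tiapkin et al.~\cite{tiapkin2023} derived Bernstein-type upper bounds valid at every budget. The upper inequality in our theorem is thus already known, with a better constant.

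\paragraph{Quadratic divergences and linear perturbations.}
Approximating KL locally by half the $\chi^2$ divergence is standard; see, for example, Huang and Zheng~\cite{huang2012}. Duchi et al.~\cite{dgn2016} established asymptotic variance expansions for smooth $f$-divergences. For the $\chi^2$ ball itself, Duchi and Namkoong~\cite[\S2.1]{dn2016} gave two-sided bounds at every radius, using Cauchy--Schwarz and a density perturbation proportional to the centered loss. That argument is the closest model for ours, and we use the same perturbation. Ram and Ramdas~\cite{ram2026} used such an affine tilt for KL with its arguments reversed.

\paragraph{Weighted Cauchy--Schwarz.}
Comparing KL with a weighted square and then applying Cauchy--Schwarz is a classical route to Pinsker's inequality~\cite{kemperman1969}. C\'aceres et al.~\cite{caceres} took the weight from the Lagrange remainder, as we do. Bolley and Villani~\cite{bolley2005} developed Pinsker inequalities with a weight function. Wang et al.~\cite{wang2024} bounded differences of means by variance and triangular discrimination, with a larger leading constant. Our contribution is a particular assembly of these tools: the error caused by the weight is absorbed into the quantity being bounded, which preserves the leading constant, and the same weight then yields the matching lower bound.

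\section{The two-quadratic proof}\label{sec:proof}

Let $p$ be a distribution with full support on a finite action set, and let $Q$ be a fixed real function on that set. In~\cite{chen2026}, $p$ is the policy at a given prefix and $Q(a)$ is the mean local reward of action $a$. With $\E$ denoting expectation under $p$, put
\[
A=Q-\E Q,\qquad V=\E A^2,\qquad M=\max_a|A(a)|.
\]
The best gain within budget $\epsilon$, over all distributions $p'$ on the action set, is
\[
\G(\epsilon)=\max\bigl\{\E_{p'}Q-\E Q:\ \KL(p'\|p)\le\epsilon\bigr\}.
\]
Our $V$ and $\G$ are the quantities written $V_{\mathrm{act}}$ and $\G_x$ in~\cite{chen2026}.

\begin{theorem}[Variance law at every budget]\label{thm:main}
For all $\epsilon\ge0$,
\[
\sqrt{2\epsilon V}-M\epsilon\ \le\ \G(\epsilon)\ \le\ \sqrt{2\epsilon V}+2M\epsilon .
\]
In particular, $\G(\epsilon)=\sqrt{2\epsilon V}+O(\epsilon)$, and $\G$ vanishes identically when $V=0$.
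\end{theorem}

\begin{proof}
If $V=0$ then $Q$ is constant, and if $\epsilon=0$ then only $p$ is feasible. In both cases $\G(\epsilon)=0$. Otherwise the equations $s^2=2\epsilon(V\pm Ms)$ have positive roots
\[
s_\pm=\sqrt{2\epsilon V+M^2\epsilon^2}\pm M\epsilon .
\]
The square root lies between $\sqrt{2\epsilon V}$ and $\sqrt{2\epsilon V}+M\epsilon$, so it suffices to show $s_-\le\G(\epsilon)\le s_+$.

Distributions on the action set are exactly the functions $p'=(1+h)p$ with $h\ge-1$ and $\E h=0$, and the gain of $p'$ is $\E[hA]$. The function $f(h)=(1+h)\log(1+h)-h$ has $f(0)=f'(0)=0$ and $f''(h)=1/(1+h)$. By Taylor's theorem, $2f(h)=h^2/w$ for some $w>0$ between $1$ and $1+h$. (At $h=-1$, where $f=1$, take $w=\frac12$.) Since $\KL(p'\|p)=\E f(h)$, applying this at each action gives
\begin{equation}\label{eq:identity}
2\KL(p'\|p)=\E[h^2/w],\qquad |w-1|\le|h| .
\end{equation}

\emph{Upper bound.} Let $p'$ be feasible and set $s=\E|hA|$. Cauchy--Schwarz and $wA^2\le A^2+M|hA|$ give
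\begin{equation}\label{eq:upper}
s^2\le\E[h^2/w]\;\E[wA^2]\le2\epsilon\,(V+Ms).
\end{equation}
Hence $\E[hA]\le s\le s_+$.

\emph{Lower bound.} Take $h=s_-A/V$. Then $\E h=0$, and $|h|\le Ms_-/V<1$ because $V-Ms_-=s_-^2/(2\epsilon)>0$. Thus $p'=(1+h)p$ is a distribution with gain $\E[hA]=s_-$. It is feasible, since \eqref{eq:identity} gives
\[
2\KL(p'\|p)\le\frac{\E h^2}{1-Ms_-/V}=\frac{s_-^2}{V-Ms_-}=2\epsilon. \qedhere
\]
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{A budget shared across prefixes}

Chen et al.\ extended their theorem to an average over finitely many prefixes by normalizing a separate tilt at each one. A linear perturbation is already normalized at every prefix, so the proof above carries over directly.

Let $\rho$ be a distribution on a countable set of prefixes $x$, let each $p_x$ be a distribution on a countable action set, and let $Q(x,a)$ be bounded. Put
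\[
A(x,a)=Q(x,a)-\E_{p_x}Q,\qquad
\bar V=\E_\rho\operatorname{Var}_{p_x}Q,\qquad M=\sup|A|.
\]
Write $\G_\rho(\epsilon)$ for the supremum of $\E_\rho[\E_{p'_x}Q-\E_{p_x}Q]$ over policies with $\E_\rho\KL(p'_x\|p_x)\le\epsilon$.

\begin{corollary}[Prefix-averaged gain]
For all $\epsilon\ge0$,
\[
\sqrt{2\epsilon\bar V}-M\epsilon\ \le\ \G_\rho(\epsilon)\ \le\ \sqrt{2\epsilon\bar V}+2M\epsilon,
\]
and $\G_\rho$ vanishes identically when $\bar V=0$.
\end{corollary}

\begin{proof}
Let $\E$ now denote expectation under $\rho(x)p_x(a)$, so that $\E A^2=\bar V$. At prefixes of positive mass, a feasible policy has the form $p'_x=(1+h)p_x$ with $\E_{p_x}h=0$. Its average gain is $\E[hA]$, which is zero if $\bar V=0$ or $\epsilon=0$, and its average KL is $\E f(h)$. Since $\E|h|\le2$, the quantity $s=\E|hA|$ is finite. Both estimates in the proof of Theorem~\ref{thm:main} therefore apply with $\bar V$ in place of $V$. The choice $h=s_-A/\bar V$ defines a policy because $\E_{p_x}A=0$ for every $x$.
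\end{proof}

\subsection{Ranking two calls at a finite budget}

Suppose two calls have rewards in $[0,1]$ and variances $V_1>V_2$. Both have $M\le1$, so Theorem~\ref{thm:main} gives
\[
\G_1(\epsilon)-\G_2(\epsilon)\ge\sqrt{2\epsilon}\,\bigl(\sqrt{V_1}-\sqrt{V_2}\bigr)-3\epsilon .
\]
The call with larger variance therefore has strictly larger attainable gain whenever $0<\epsilon<\frac29(\sqrt{V_1}-\sqrt{V_2})^2$.

\section{Discussion}

\paragraph{Why the policy need not be pointwise close.}
Replacing KL by $\frac12\E h^2$ through a Taylor approximation requires first showing that every feasible $h$ is uniformly small. That step depends on $\min_a p(a)$, since a rare action can have its probability multiplied many times at little KL cost. Identity~\eqref{eq:identity} holds however large $h$ is. Large weights enter \eqref{eq:upper} only through $\E[|h|A^2]\le Ms$, a multiple of the quantity being bounded. Table~\ref{tab:routes} compares the steps needed by each route.

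\begin{table}[ht]
\centering\small
\caption{Steps needed for the two-sided expansion with an $O(\epsilon)$ remainder.}
\label{tab:routes}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.22\linewidth}>{\raggedright\arraybackslash}p{0.73\linewidth}@{}}
\toprule
\textbf{Route} & \textbf{Steps}\\
\midrule
Exponential tilt & Compute the gain and KL of the tilt; prove its optimality; expand the cumulant function and its derivative; solve the budget equation and invert its series; substitute.\\
Variational bound & Prove the variational inequality; bound or expand the cumulant function; choose the multiplier; separately construct a feasible policy and estimate its KL.\\
Local $\chi^2$ approximation & Show that all feasible density ratios are near one; control the cubic remainder; enclose the KL ball between two $\chi^2$ balls; optimize over each.\\
Two quadratics & Write identity~\eqref{eq:identity}; apply Cauchy--Schwarz; substitute $h=s_-A/V$.\\
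\bottomrule
\end{tabular}
\par\vspace{2pt}
{\footnotesize\raggedright\textit{Note.} The first row is the proof in~\cite{chen2026,lam2016}. The middle rows describe how the other methods in \S\ref{sec:related} would be completed to a proof of the full statement.\par}
\end{table}

\section{Limitations}

The constants are chosen for brevity. For $Q$ with values in $[0,b]$, the upper remainder can be reduced to $b\epsilon/3$~\cite{tiapkin2023}. Our explicit policy comes within $s_+-s_-=2M\epsilon$ of the best gain but need not attain it. The proof also does not recover Lam's next coefficient or his treatment of unbounded rewards~\cite{lam2016}. None of these refinements is part of the statement of Theorem~1 in~\cite{chen2026}. Like that theorem, ours concerns unrestricted policies with $Q$ held fixed.

\section{Conclusion}

Twice the KL divergence is the mean of $h^2/w$, where $h$ is the relative change in the policy and $w$ is within $|h|$ of one. The two sides of this bound give two quadratic equations whose positive roots enclose the best gain. Both roots equal $\sqrt{2\epsilon V}+O(\epsilon)$, which proves the variance law.

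\end{document}
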